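# What Does a Noise Classifier Know? Why Isotropic Annealing Does Not Rescue Noise-Contrastive Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-contrastive estimation with Gaussian noise can be exponentially inefficient in the dimension $d$. The standard remedy is annealing: corrupt the data at many closely spaced noise levels and train a model to predict the level. Does this remove the curse of dimensionality? We prove that in the worst case it does not. We construct whitened, nearly disjoint distributions that share a single noise-level classifier with excess cross-entropy $e^{-\Omega(d)}$, for every variance-preserving schedule. They also share a time score to this accuracy. No sampler that reads such a model can be correct for all of them. In a one-parameter exponential family where maximum likelihood has constant asymptotic variance, annealed noise-contrastive estimation has variance $e^{\Omega(d)}$. The required accuracy is tight up to the constant in the exponent, and it is already attained without annealing. A second construction, with bounded data, defeats every rotation-equivariant corruption at accuracy $e^{-\Omega(d^{1/3})}$. In both constructions the energy of the noisy sample is an almost sufficient statistic for the noise level, so the rest of the distribution barely enters the loss.

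## 1 Introduction

Noise-contrastive estimation (NCE) [1] learns a density by training a classifier to separate data from noise. In high dimension this task is too easy, and the classifier can succeed without learning the data. Lee et al. [2] made the failure precise: even with Gaussian noise of the correct mean and covariance, the loss can be exponentially flat and the estimator exponentially inefficient. Their lower bound rests on the poor overlap between data and noise, and it leaves open what happens under annealing.

Annealing restores the overlap by placing intermediate noise levels between the two distributions. Telescoping density-ratio estimation (TRE) classifies adjacent levels [3]. Time score matching takes their spacing to zero [4, 5], and classification diffusion models predict the level directly [6]. In each case the exact optimum determines the data density. Annealing also provably helps in estimating a normalizing constant [7]. However, these objectives have no analogue of the basic guarantee for denoising, where polynomially small excess loss yields an accurate sampler under a second-moment assumption [8]. Experiments give reason for doubt. Yadin et al. [6] ask whether cross-entropy alone suffices, and report a CIFAR-10 FID of 329, against 7.56 once a denoising loss is added. It has been unclear whether a better schedule or sampler could close this gap.

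We show that, in the worst case, the obstruction lies in the objective itself. The energy of a high-dimensional observation is a precise clock for the amount of corruption [9, 10, 11]. We build distributions for which this clock carries almost *all* the information about the noise level. A classifier that reads only the clock is then almost optimal, however finely the levels are spaced.

Our contributions are the following.

1. **One quantity that controls noise-prediction losses.** It bounds the excess cross-entropy, the excess time-score loss and the curvature of the annealed NCE objective (Proposition 1).

2. **An exponential lower bound for every variance-preserving schedule.** Excess loss $e^{-cd}$ does not suffice for sampling, and annealed NCE can have exponential asymptotic variance (Theorem 1, Corollary 1).

3. **A stretched-exponential lower bound for every isotropic corruption.** One fixed family of bounded distributions defeats all Gaussian paths, all rotation-invariant noise laws and their mixtures (Theorem 2).

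4. **Complementary upper bounds.** Plain NCE succeeds at excess loss $e^{-O(d)}$, and corrupting one coordinate at a time succeeds at polynomially small excess loss (Proposition 2).

## 2 Problem Setup

We write $\|\mu\|$ for the total mass of $|\mu|$, so that $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|$. The letter $G$ denotes a standard Gaussian vector. The constants $c,C>0$ are universal and may change between lines.

**Noise-level prediction.** A *task* is a Markov kernel that turns a data point $X\in\mathbb R^d$ into a label $Y$, in a standard Borel space, and an observation $Z\in\mathbb R^d$. When $X\sim p$, the Bayes predictor $f_p(\cdot\mid z)$ is the conditional law of $Y$ given $Z=z$. The *excess loss* of a predictor is its expected loss minus the Bayes loss.

**Isotropic and variance-preserving tasks.** A task is *isotropic* if, for every orthogonal $O$, replacing $x$ by $Ox$ replaces the law of $(Y,Z)$ by that of $(Y,OZ)$. It is *variance-preserving* (VP) if
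$$Z=\alpha X+\sqrt{1-\alpha^2}\,G,\qquad \alpha\in[0,1],$$
where $(Y,\alpha)$, $X$ and $G$ are independent. VP tasks are isotropic. They include plain Gaussian NCE, multiclass prediction of a VP level, and each binary task of TRE on the VP path.

Isotropic tasks also cover every path $Z=\alpha_tX+\sigma_tG$, including the variance-exploding and flow-matching paths. For time score matching, fix $t$ and let $Y$ be the $t$-derivative of the conditional log-density of $Z$ given $X$. Then $\mathbb E[Y\mid Z]=\partial_t\log p_t(Z)$ [5].

TRE and time score matching average several tasks and tell the predictor which one it faces. Our bounds hold for each task separately, so they pass to such averages.

**The clock.** We use one of two symmetry groups $\mathcal G$, together with a statistic $T$ whose level sets are its orbits:

- $\mathcal G=O(d)$ and $T(z)=|z|$.
- For $d=2k$ and $z=(z_\parallel,z_\perp)\in\mathbb R^k\times\mathbb R^k$, $\mathcal G=O(k)\times O(k)$ and $T(z)=(|z_\parallel|,|z_\perp|)$.

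Let $\mu^\circ$ denote the average of a measure $\mu$ over $\mathcal G$, and put $q=p^\circ$. For an isotropic task, the law of $(Y,Z)$ under $q$ arises from its law under $p$ by applying a Haar-random element of $\mathcal G$ to $Z$. Hence $(Y,T(Z))$ has the same law under $p$ and $q$, and we may take
$$f_q(\cdot\mid z)=\mathrm{Law}\big(Y\mid T=T(z)\big).$$
Thus $f_q$ is the best predictor that reads only the clock. If $p$ is far from $q$, must $f_q$ incur a noticeable excess loss under $p$?

## 3 A Single Quantity Controls Noise-Prediction Losses

Define the *leak* of an isotropic task at $p$ by
$$\delta(p)=\mathbb E_p\,\mathrm{TV}\big(f_p(\cdot\mid Z),\,f_q(\cdot\mid Z)\big).$$
It measures how much the observation reveals about the label beyond the clock.

**Proposition 1 (Consequences of a Small Leak).** *Let $q=p^\circ$, and suppose that $\delta(p)\le\delta\le1$.*

*I. If $Y$ takes $N$ values, the excess cross-entropy of $f_q$ under $p$ is at most $\delta\log(eN/\delta)$.*

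*II. If $Y$ is real, the excess squared loss of $\mathbb E[Y\mid T]$ under $p$ is at most $4\sqrt{\delta\,\mathbb EY^4}$.*

*III. Let $Y$ take finitely many values, and consider the exponential family*
$$p_\theta\propto e^{\theta S}\,\frac{p+q}{2},\qquad S=\frac{d(p-q)}{d(p+q)}\in[-1,1],\qquad\theta\in[-1,1],$$
*with true parameter $0$. Its Fisher information at $0$ is at least $\mathrm{TV}(p,q)^2$. The cross-entropy $\mathcal L(\theta)$ of $f_{p_\theta}$ satisfies $\mathcal L''(0)\le4\delta$. If $\mathcal L''(0)>0$, and $\hat\theta$ is a consistent minimizer of the empirical loss on $n$ data points with $R$ independent corruptions each, then $\sqrt n\,\hat\theta$ is asymptotically normal with variance at least $1/(4R\delta)$.*

*(Proof in Appendix A.)*

**I. Classification.** The number of levels enters only through a logarithm. Refining the schedule therefore cannot compensate for a small leak.

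**II. Regression.** The same holds in the limit of infinitely close levels, where the target is the time score.

**III. Estimation.** The model here is well specified, has one parameter, and is given its noisy densities and normalizing constants exactly. The inefficiency comes entirely from the loss.

## 4 The Clock Hides the Data

By Proposition 1, it is enough to find distributions that are far from their symmetrization but have a tiny leak.

### 4.1 A Memoryless Amplitude Defeats Every Variance-Preserving Schedule

Consider $X=A\sqrt d\,V+G$, where $V$ is drawn from a random codebook of unit vectors and $A>0$ is a random amplitude. VP noise simply replaces $A$ by $\alpha A$.

**A visibility threshold.** A codebook of exponential size has a critical amplitude. Slightly above it, the codeword can be decoded. Slightly below it, the observation is exponentially close to rotation-invariant.

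**A memoryless tail.** Let $A$ follow a power law starting at a value $b$ just below the critical amplitude. Conditionally on $\alpha A\ge b$, the law of $\alpha A$ does not depend on $\alpha$. Noise changes how often the codebook is visible, but it does not change the law of the visible samples.

**The clock separates the two cases.** A small norm certifies that the amplitude is subcritical, so the direction of $Z$ is essentially uniform. A large norm certifies that the amplitude exceeds $b$, and then $Z$ reveals nothing more about $\alpha$. In neither case does the direction help to predict the label.

Let $\mathcal P_d$ be the class of laws with mean zero and identity covariance that are convolutions of some law with $\mathcal N(0,I/2)$. Call $p_1,\dots,p_{20}$ *separated* if there are disjoint sets $\Omega_i$ with $p_i(\Omega_i)\ge0.95$. A single clean sample identifies a member of such a family with probability at least $0.95$.

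**Theorem 1 (Variance-Preserving Annealing).** *Let $\mathcal G=O(d)$. For all large $d$, there are separated $p_1,\dots,p_{20}\in\mathcal P_d$ with a common symmetrization $q\in\mathcal P_d$ such that*
$$\delta(p_i)\le e^{-cd}\qquad\text{for every } i \text{ and every VP task.}$$
*Moreover, let $p_{i,t}$ and $q_t$ be the densities at level $\alpha=e^{-t}$. For every $i$ and every $t\ge0$,*
$$\mathbb E_{p_{i,t}}\big(\partial_t\log p_{i,t}-\partial_t\log q_t\big)^2\le e^{-cd}.$$
*(Proof in Appendix B.2.)*

The distributions are fixed before the task is chosen. The bound therefore holds even for a schedule tuned with full knowledge of the data law.

### 4.2 Bounded Data Defeat Every Isotropic Corruption

Theorem 1 uses a heavy tail and the particular way in which VP noise rescales the signal. Neither is needed for a superpolynomial lower bound.

On the sphere, an isotropic corruption acts on directions as a mixture of spherical averages. All these averages commute with the spherical Laplacian. We replace the power law by Green kernels associated with one eigenvalue of the Laplacian. An exact commutation identity then makes the data approximately memoryless under all the averages at once. The clock is now the energy in the subspace orthogonal to the signal.

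**Theorem 2 (Isotropic Annealing).** *Let $d=2k$ be large and $\mathcal G=O(k)\times O(k)$. There are separated laws $p_1,\dots,p_{20}$ on the unit sphere, with mean zero, covariance $I/d$ and a common symmetrization $q$, such that*
$$\delta(p_i)\le e^{-cd^{1/3}}\qquad\text{for every } i \text{ and every isotropic task.}$$
*(Proof in Appendices B.3 and B.4.)*

Rescaling by $\sqrt d$ gives the same statement for whitened data.

### 4.3 Sampling and Estimation Both Fail

**Corollary 1 (Cost of Isotropic Annealing).** *Set $\varepsilon_d=e^{-cd}$ for the laws and tasks of Theorem 1, and $\varepsilon_d=e^{-cd^{1/3}}$ for those of Theorem 2.*

*(a) Fix a task with at most $e^d$ labels and any randomized procedure that turns a classifier into a sample. There are an index $i$ and a classifier with excess cross-entropy at most $\varepsilon_d$ under $p_i$, such that the procedure's output is at total variation distance at least $0.9$ from $p_i$.*

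*(b) There is a one-parameter exponential family, with sufficient statistic in $[-1,1]$, in which maximum likelihood has asymptotic variance at most $1.24$ at $\theta=0$. For every task with finitely many labels, $\mathcal L''(0)\le\varepsilon_d$, and the estimator of Proposition 1(III) has asymptotic variance at least $1/(R\varepsilon_d)$.*

*Proof.* Every probability measure gives mass at most $0.05$ to some $\Omega_i$, and so lies at distance at least $0.9$ from that $p_i$. For (a), apply this to the output of the procedure on $f_q$. By Proposition 1(I), $f_q$ has excess loss at most $\varepsilon_d$ under every $p_i$, after decreasing $c$. For (b), apply it to $q$ and use Proposition 1(III), noting that $0.9^{-2}<1.24$. ∎

The procedure in (a) may know the twenty candidates, inspect the entire classifier and use unlimited computation. The classifier it receives is the exact Bayes classifier of another data distribution. The same argument applies to procedures that read the VP time score.

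### 4.4 The Exponential Rate Is Tight, and Breaking Isotropy Removes It

**Proposition 2 (Sufficient Accuracy).** *For every $p\in\mathcal P_d$, a law within total variation $0.1$ of $p$ can be constructed from either of the following.*

*(a) A balanced binary classifier between $p$ and $\mathcal N(0,I)$ with excess cross-entropy at most $e^{-54d}$.*

*(b) Balanced binary classifiers between levels $j$ and $j-1$, for $j=1,\dots,d$, each with excess cross-entropy at most $(80d)^{-4}$. Here level $j$ keeps the first $j$ coordinates and replaces the others by independent $\mathcal N(0,20d)$ variables.*

*(Proof in Appendix B.5.)*

Part (a) and Corollary 1 show that the accuracy needed by the best VP classification task on $\mathcal P_d$ is $e^{-\Theta(d)}$. Annealing can improve only the constant in the exponent. Part (b) separates the two bridges proposed for TRE [3]: linear combinations require exponential accuracy, whereas a form of dimension-wise mixing requires only polynomial accuracy.

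## 5 Related Work

**Lower bounds for noise-contrastive estimation.** Liu et al. [12] identify flat optimization landscapes under a poorly chosen noise. Closest to our results, Lee et al. [2] prove an $e^{-\Omega(d)}$ Hessian bound and an $e^{\Omega(d)}$ variance bound for a single moment-matched Gaussian contrast. Corollary 1(b) gives these conclusions for every VP annealing schedule. Their example is a simple product measure and their proof uses the lack of overlap. Our examples are more elaborate, and adjacent levels may overlap arbitrarily well.

**Annealed objectives.** Chehab et al. [7] prove benefits of annealing for estimating a normalizing constant when the unnormalized density is known. Yu et al. [5] bound the density error by a time-score error evaluated under the *clean* law at all times. Training controls that error under the *noisy* laws, and Theorem 1 shows that this difference cannot be removed at polynomial cost. The mismatch between training and evaluation points is also discussed in [3, 6] as a weakness of particular reconstruction formulas. Corollary 1(a) covers every reconstruction.

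**Noise-level identifiability and random codes.** Sun et al. [9] and Kadkhodaie et al. [10] show that a noisy sample can reveal its noise level. Helbling et al. [11] recover the level from the energy orthogonal to a signal subspace, which they call a variance clock. We use their residual-energy statistic, and the same concentration argument, in Appendix B.4. The visibility threshold combines random coding on the sphere [13] with soft covering [14]. Xun and Price [15] use such thresholds to prove query lower bounds for diffusion samplers. The new ingredient here is the memoryless amplitude law, which makes the clock almost sufficient at all noise levels, including those near the threshold.

## 6 Discussion

Closely spaced noise levels make the classification problem hard, but solving it need not require learning the data. This is consistent with the reported need for an added denoising loss [6] or a vector-valued target [5]. Such objectives fall outside our lower bounds, because their targets are not rotation-invariant. Learned noise distributions and geometric paths also fall outside them.

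Our results are worst-case and asymptotic. The examples have exponentially many components, and the constants are not optimized. We determine the order of the exponent for VP tasks on $\mathcal P_d$. We do not know whether $d^{1/3}$ is the right exponent for bounded data and general isotropic tasks.

## Appendix A. Proofs for Section 3: Consequences of a Small Leak

*Proof of Proposition 1.* Write $\Delta(Z)=\mathrm{TV}(f_p(\cdot\mid Z),f_q(\cdot\mid Z))$, so that $\mathbb E\Delta\le\delta$. Steps 1 and 2 apply to any joint law of $(Y,Z)$, with $f_p$ and $f_q$ the conditional laws of $Y$ given $Z$ and given $T$.

**Step 1: Cross-entropy.** The excess loss equals $H(Y\mid T)-H(Y\mid Z)$, the expected difference between the entropies of $f_q(\cdot\mid Z)$ and $f_p(\cdot\mid Z)$. Fano's inequality, applied to a maximal coupling, bounds this difference by
$$\Delta\log N+h_2(\Delta)\le\Delta\log(eN/\Delta),$$
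where $h_2$ is the binary entropy. The right side is concave and increasing on $[0,1]$. Jensen's inequality gives part I.

**Step 2: Squared loss.** Put $m(Z)=\int y^4\,(f_p+f_q)(dy\mid Z)$, so that $\mathbb Em=2\mathbb EY^4$. By Hölder's inequality,
$$\big|\mathbb E[Y\mid Z]-\mathbb E[Y\mid T]\big|\le(2\Delta)^{3/4}m^{1/4}.$$
The excess loss is the expected square of the left side. By Cauchy–Schwarz and $\Delta^3\le\Delta$, it is at most $(8\delta)^{1/2}(2\mathbb EY^4)^{1/2}$. This is part II.

**Step 3: Curvature.** From here on, expectations are under $p_0=(p+q)/2$. We have $\mathbb ES=0$, so the Fisher information is $\mathbb ES^2\ge(\mathbb E|S|)^2=\mathrm{TV}(p,q)^2$. Bayes' rule gives
$$\log\frac{f_{p_\theta}(Y\mid Z)}{f_{p_0}(Y\mid Z)}=\log\mathbb E[e^{\theta S(X)}\mid Y,Z]-\log\mathbb E[e^{\theta S(X)}\mid Z].$$
Its first three derivatives in $\theta$ are uniformly bounded. The first derivative at $0$ is
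$$\psi=\mathbb E[S\mid Y,Z]-\mathbb E[S\mid Z],$$
and
$$J:=\mathcal L''(0)=\mathbb E\,\mathrm{Var}(S\mid Z)-\mathbb E\,\mathrm{Var}(S\mid Y,Z)=\mathbb E\psi^2.$$

Let $P,Q$ be the laws of $(Y,Z)$ under $p,q$, and put $\pi=dP_Z/d(P_Z+Q_Z)$. Then $\mathbb E[S\mid Y,Z]=d(P-Q)/d(P+Q)$ and $\mathbb E[S\mid Z]=2\pi-1$. Since $Q=Q_Z\otimes f_q$ and $\pi Q_Z=(1-\pi)P_Z$,
$$\psi\,\frac{P+Q}{2}=(1-\pi)P-\pi Q=(1-\pi)(P-P_Z\otimes f_q).$$
Thus $\mathbb E|\psi|\le2\delta$. As $|\psi|\le2$, we obtain $J\le4\delta$.

**Step 4: Asymptotic variance.** Let $\bar\psi$ be the average of $\psi$ over the $R$ corruptions of one data point. The derivatives are bounded and $J>0$, so the classical theorem on estimating equations [16, Theorem 5.41] shows that $\sqrt n\,\hat\theta$ converges to $\mathcal N(0,\mathrm{Var}(\bar\psi)/J^2)$. Finally,
$$\mathrm{Var}(\bar\psi)=\mathrm{Var}(\mathbb E[\psi\mid X])+\frac1R\,\mathbb E\,\mathrm{Var}(\psi\mid X)\ge\frac JR.$$
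The asymptotic variance is therefore at least $1/(RJ)\ge1/(4R\delta)$. ∎

## Appendix B. Proofs for Section 4: Hiding the Data Behind the Clock

Throughout B.1–B.4, $d$ is sufficiently large.

### B.1 Resampling and Random Codebooks

A *resampler* is a Markov kernel $\mathcal R$ that draws $Z'$ using only $T(Z)$ and fresh randomness, and satisfies $T(Z')=T(Z)$.

**Lemma B.1 (Resampling Criterion).**

*(a) For every resampler, the leak is at most $2\,\mathrm{TV}(\mathrm{Law}(Y,Z),\mathrm{Law}(Y,Z'))$.*

*(b) Fix a $\mathcal G$-invariant set $E$ and a probability measure $\nu$. There is a resampler such that, for every probability measure $\mu$ and every real $\xi$,*
$$\mathrm{TV}(\mu,\mathcal R\mu)\le\|(\mu-\xi\nu)1_E\|+\|(\mu-\mu^\circ)1_{E^c}\|.\tag{1}$$

*Proof.* For (a), let $P$ and $P'$ be the two joint laws. The law of $Y$ given $Z'$ is its law given $T$, so $P'=P'_Z\otimes f_q$. The leak equals
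$$\mathrm{TV}(P,P_Z\otimes f_q)\le\mathrm{TV}(P,P')+\mathrm{TV}(P'_Z,P_Z)\le2\,\mathrm{TV}(P,P').$$

For (b), if $z\in E$, draw $Z'$ from the conditional law of $\nu$ given $T=T(z)$, choosing a version supported on the orbit of $z$. If $z\notin E$, draw $Z'$ uniformly from the orbit. This kernel fixes both $\nu1_E$ and $\mu^\circ1_{E^c}$. Write $\mu=\xi\nu1_E+\mu^\circ1_{E^c}+e$. Then $\|\mu-\mathcal R\mu\|=\|e-\mathcal Re\|\le2\|e\|$, which is (1). ∎

We apply the lemma conditionally. If $Y$ is a function of $(W,T(Z))$ for a latent variable $W$, and $\mu_W=\mathrm{Law}(Z\mid W)$, then
$$\mathrm{TV}(\mathrm{Law}(Y,Z),\mathrm{Law}(Y,Z'))\le\mathbb E\,\mathrm{TV}(\mu_W,\mathcal R\mu_W).\tag{2}$$

**Random codebooks.** Draw $O_1,\dots,O_M$ independently from Haar measure on $\mathcal G$. Let $\kappa$ be uniform on the codewords $\pm O_me_j$, for $m\le M$ and $j\le d$. It has mean zero and covariance exactly $I/d$. Its symmetrization $\kappa^\circ=\mathbb E\kappa$ does not depend on the draw.

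**Lemma B.2 (Soft Covering).** *Let $\omega$ be a reference measure and $D$ a fixed set. For each possible codeword $v$, let $\Phi_v=g_v\,\omega+e_v$ have mass at most $1$, where $0\le g_v\le B1_D$, $e_v\ge0$ and $\|e_v\|\le\eta$. Then*
$$\mathbb E\Big\|\int\Phi_v\,(\kappa-\kappa^\circ)(dv)\Big\|\le2\eta+\sqrt{B\,\omega(D)/M}.$$

*Proof.* The remainders $e_v$ contribute at most $2\eta$. Let $F_m$ be the average of $g_v$ over $v\in\{\pm O_me_j\}_j$. These functions are i.i.d., vanish outside $D$, and satisfy $\int F_m^2\,d\omega\le B$. By Cauchy–Schwarz,
$$\mathbb E\int_D\Big|\frac1M\sum_mF_m-\mathbb EF_1\Big|\,d\omega\le\Big(\frac{\omega(D)}{M}\int\mathrm{Var}(F_1)\,d\omega\Big)^{1/2}\le\sqrt{B\,\omega(D)/M}.\qquad∎$$

**A cap bound.** If $v$ is uniform on the unit sphere of $\mathbb R^m$ and $u$ is a fixed unit vector, then
$$\Pr\big(1-\langle u,v\rangle^2\le x\big)\le x^{(m-1)/2},\qquad x\in[0,1].\tag{3}$$
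Indeed, the density of $1-\langle u,v\rangle^2$ is proportional to $x^{(m-3)/2}$ times the increasing function $(1-x)^{-1/2}$.

### B.2 Variance-Preserving Annealing

*Proof of Theorem 1.*

**Step 1: The construction.** Let $L$ have the continuous density
$$h(s)=\begin{cases}3.96\,e^{-4s},&s\ge0,\\ 3.96\,e^{396s},&s<0.\end{cases}$$
Then $\Pr(L\ge0)=0.99$. Define the constant $b>0$ by $0.99\,b^2\,\mathbb Ee^{2L}=0.005$, and set
$$a_j=b(1+j/1000),\qquad M=\lceil(1+a_3^2)^{d/2}\rceil.$$

With probability $0.99$, let $X=A\sqrt d\,V+G$, where $A=be^L$, $V\sim\kappa$ and $G$ are independent. Such a sample has type $+$ if $L\ge0$ and type $-$ otherwise. With probability $0.01$, let $X=G/\sqrt2$, and call this type $0$.

The law $p$ of $X$ has mean zero and covariance $(0.99+0.005+0.005)I=I$, so $p\in\mathcal P_d$. Its symmetrization $q$ arises by replacing $\kappa$ with $\kappa^\circ$. It also lies in $\mathcal P_d$ and does not depend on the codebook.

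Let $\mu_a$ be the law of $a\sqrt d\,V+G$. VP noise at level $\alpha$ maps $\mu_a$ to $\mu_{\alpha a}$ and $\mu_a^\circ$ to $\mu_{\alpha a}^\circ$. It maps $\mathcal N(0,I/2)$ to $\mathcal N(0,(1-\alpha^2/2)I)$.

**Step 2: The norm locates the amplitude.** Put $E=\{z:|z|^2\ge(1+a_1^2)d\}$. Under $\mu_a$, the squared norm is noncentral chi-square and stochastically increasing in $a$. Concentration at $a=b$ and at $a=a_2$ gives
$$\mu_a(E)\le e^{-cd}\quad(a\le b),\qquad\mu_a(E^c)\le e^{-cd}\quad(a\ge a_2).\tag{4}$$
The first bound also holds for $\mathcal N(0,\sigma^2I)$ with $\sigma\le1$.

**Step 3: Subcritical amplitudes hide the codebook.** Fix a constant $\zeta\in(0,1)$ with $e^{2\zeta}(1+a_2^2)<1+a_3^2$. Apply Lemma B.2 with Lebesgue measure,
$$\Phi_v=\mathcal N(a_2\sqrt d\,v,I),\qquad D=\{|z|^2\le(1+\zeta)(1+a_2^2)d\}.$$
Take $g_v$ to be the density of $\Phi_v$ restricted to $D\cap\{|z-a_2\sqrt d\,v|^2\ge(1-\zeta)d\}$. Then $\eta\le e^{-cd}$, and
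$$B=(2\pi e)^{-d/2}e^{\zeta d/2},\qquad\mathrm{vol}(D)\le\big(2\pi e(1+\zeta)(1+a_2^2)\big)^{d/2}.$$
Hence $B\,\mathrm{vol}(D)/M\le e^{-cd}$.

By Markov's inequality, with probability $1-o(1)$ the codebook satisfies $\|\mu_{a_2}-\mu_{a_2}^\circ\|\le e^{-cd}$. Adding VP noise extends this bound to all $a\le a_2$. Together with (4), it gives
$$\|(\mu_a-\mu_a^\circ)1_{E^c}\|\le2e^{-cd}\qquad\text{for all }a\ge0.\tag{5}$$

**Step 4: Memorylessness bounds the leak.** Let $\nu$ be the law of $X$ given type $+$, and take the resampler of Lemma B.1(b). Let $\mu$ be the law of $Z$ given $W=(Y,\alpha,\text{type})$.

The second term of (1) is zero for type $0$. For the other types, $\mu$ is a mixture of the $\mu_a$, and that term is at most $2e^{-cd}$ by (5).

For types $0$ and $-$, take $\xi=0$. The first term of (1) is then at most $e^{-cd}$ by Step 2. For type $+$ and every $a\ge b$,
$$\Pr(\alpha A\ge a\mid W)=\alpha^4(b/a)^4.$$
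Therefore $\mu-\alpha^4\nu$ is a subprobability mixture of measures $\mu_a$ with $a\le b$. With $\xi=\alpha^4$, the first term is again at most $e^{-cd}$.

By (2) and Lemma B.1(a), the leak is at most $6e^{-cd}$. This holds for every VP task, and for every label that is a function of $(W,T(Z))$.

**Step 5: The time score.** Let $n_t$ be the density of $\mathcal N(0,\sigma_t^2I)$, where $\sigma_t^2=1-e^{-2t}/2$. Then
$$p_t=0.99\int h(s+t)\,\mu_{be^s}\,ds+0.01\,n_t.$$
The function $h$ is Lipschitz and $|h'|\le396h$ almost everywhere, so we may differentiate under the integral. This gives $\partial_t\log p_t(Z)=\mathbb E[U\mid Z]$, where
$$U=\begin{cases}-4,&\text{type }+,\\ 396,&\text{type }-,\\[2pt] \dfrac{e^{-2t}}{2\sigma_t^2}\Big(\dfrac{|Z|^2}{\sigma_t^2}-d\Big),&\text{type }0.\end{cases}$$
The same computation for $q$ gives $\partial_t\log q_t(Z)=\mathbb E[U\mid T]$. The variable $U$ is a function of the type and $T(Z)$, and $\mathbb EU^4\le Cd^2$. By Step 4 and Proposition 1(II), the squared error is at most $Cd\,e^{-cd/2}$, uniformly in $t$.

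**Step 6: Separation.** Draw twenty independent codebooks, giving $p_1,\dots,p_{20}$. Let $\Omega_i$ be the set of $z$ for which the largest value of $|\langle v,z\rangle|$ in codebook $i$ strictly exceeds the largest value in every other codebook. These sets are disjoint.

A sample from $p_i$ has type $+$ and $A\ge a_5$ with probability $0.99^2\cdot1.005^{-4}>0.96$. On this event, Gaussian concentration gives
$$1-\langle V,X\rangle^2/|X|^2<(1+a_4^2)^{-1},$$
except with probability $e^{-cd}$. Each codeword of another codebook is uniform and independent of $X$. By (3), the probability that any of them is this well aligned with $X$ is at most
$$19Md\,(1+a_4^2)^{-(d-1)/2}=o(1).$$
By Markov's inequality over the codebooks, all twenty bounds $p_i(\Omega_i)\ge0.95$ hold with probability $1-o(1)$. So does (5) for all twenty codebooks. Fix such a draw and decrease $c$. ∎

### B.3 A Memoryless Kernel on the Sphere

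For a unit vector $x$ and $r\in[-1,1]$, let $K_r(x,\cdot)$ be the law of $rx+\sqrt{1-r^2}\,x'$, where $x'$ is a uniform unit vector orthogonal to $x$. We let $K_r$ act on finite signed measures on the sphere. Put
$$w(s)=(1-s^2)^{(d-3)/2},\qquad\rho(s)=(1-s^2)\,w(s),\qquad\lambda_j=j(j+d-2).$$

We use the following standard facts [17]. A signed measure is determined by its spherical harmonic components. The operator $K_r$ multiplies the component of degree $j$ by the Gegenbauer polynomial $\varphi_j(r)$, normalized by $\varphi_j(1)=1$. This polynomial has the parity of $j$, satisfies $|\varphi_j|\le1$ on $[-1,1]$, and obeys
$$(\rho\varphi_j')'=-\lambda_jw\varphi_j,\qquad(2j+d-2)\,r\varphi_j=(j+d-2)\varphi_{j+1}+j\varphi_{j-1}.$$

For B.3 and B.4, set
$$\ell=\lceil d^{1/3}\rceil,\qquad\varphi=\varphi_\ell,\qquad\lambda=\lambda_\ell,\qquad\gamma=\frac1{4000\,\ell},\qquad a_j=\frac12+j\gamma.$$
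Let $\bar K$ and $\beta$ be the averages of $K_b$ and $\varphi(b)$ over $b\in[a_0,a_1]$.

**Lemma B.3 (Spherical Memorylessness).** *We have $0<\beta\le(3/4)^\ell$. There is a probability density $h$ on $[1/2,1]$, with $h\le16\ell$ on $[1/2,a_7]$, such that $\Gamma=\int h(s)K_s\,ds$ satisfies*
$$K_r\Gamma=\varphi(r)\,\Gamma+\frac1{1-\beta}\,H_r(\bar K-\beta I)\qquad\text{for every }r\in[0,1].\tag{6}$$
*Here $H_r$ is a signed mixture of the operators $K_s$ with total absolute weight at most $d$.*

*Proof.*

**Step 1: Bounds on $\varphi$.** By the recurrence, the roots $r_i$ of $\varphi$ are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal. Its squared off-diagonal entries are
$$\frac{j(j+d-3)}{(2j+d-2)(2j+d-4)}\le\frac\ell d,\qquad1\le j<\ell.$$
So $|r_i|\le2\sqrt{\ell/d}\le1/4$. For $r\in[1/2,1]$, each pair of opposite roots contributes a factor $(r^2-r_i^2)/(1-r_i^2)\le r^2$ to $\varphi(r)$. Also $\varphi'/\varphi=\sum_i(r-r_i)^{-1}$. Hence
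$$0<\varphi(r)\le r^\ell,\qquad0<\varphi'(r)/\varphi(r)\le4\ell\qquad\text{on }[1/2,1].\tag{7}$$
In particular, $0<\beta\le(3/4)^\ell$.

**Step 2: Green operators and their size.** For $r\in[0,1)$, let $u_r$ be the solution on $(-1,1)$ of
$$(\rho u')'=-\lambda wu,\qquad u(r)=0,\qquad\rho(r)u'(r)=1.$$
Define
$$H_r=\lambda\int_r^1u_r(s)\,w(s)\,K_s\,ds,\qquad H_1=0.$$

The Wronskian $\rho(u_r'u_s-u_ru_s')$ is constant. Evaluating it at $r$ and at $s$ gives $u_r(s)=-u_s(r)$.

For any solution $u$, the energy $(1-x^2)u'(x)^2+\lambda u(x)^2$ has derivative $2(d-2)x\,u'(x)^2$. It is therefore nondecreasing on $[0,1)$. Applying this to $u_s$ between $r$ and $s\ge r$ yields
$$|u_r(s)|=|u_s(r)|\le\frac{\sqrt{1-s^2}}{\sqrt\lambda\,\rho(s)}.\tag{8}$$
The total absolute weight of $H_r$ is thus at most $\sqrt\lambda\int_0^1(1-s^2)^{-1/2}ds=\frac\pi2\sqrt\lambda\le d$.

**Step 3: The commutation identity.** The two differential equations give
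$$\big[\rho(u_r\varphi_j'-\varphi_ju_r')\big]'=(\lambda-\lambda_j)\,u_r\varphi_jw.$$
At $s=r$ the bracket equals $-\varphi_j(r)$. By (8), $\rho u_r\to0$ as $s\to1$. For $j=\ell$ the bracket is constant, so $\rho u_r'\to\varphi(r)$ as $s\to1$.

Integrating from $r$ to $1$, we find that $H_r$ multiplies the harmonic component of degree $j\ne\ell$ by
$$\lambda\,\frac{\varphi_j(r)-\varphi(r)}{\lambda-\lambda_j}.\tag{9}$$
It follows that
$$(K_r-\varphi(r)I)\,H_b=H_r\,(K_b-\varphi(b)I).\tag{10}$$
Indeed, in degree $j\ne\ell$ both sides have multiplier
$$\lambda\,\frac{(\varphi_j(r)-\varphi(r))(\varphi_j(b)-\varphi(b))}{\lambda-\lambda_j},$$
and in degree $\ell$ both vanish.

Let $\Gamma$ be the average of $H_b/(1-\beta)$ over $b\in[a_0,a_1]$. Averaging (10) proves (6).

**Step 4: $\Gamma$ is a probability kernel.** For $1/2\le b\le s<1$, reduction of order gives
$$u_b(s)=\varphi(b)\varphi(s)\int_b^s\frac{dx}{\varphi(x)^2\rho(x)}\ge0.$$
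By (9) with $j=0$, the total weight of $H_b$ is $1-\varphi(b)$. Hence $\Gamma=\int h(s)K_s\,ds$ for a probability density $h$ on $[1/2,1]$.

Since $(1/w)'(x)=(d-3)x/\rho(x)$, we have $\int_b^sdx/\rho(x)\le2/((d-3)w(s))$. Using (7), for $s\le a_7$,
$$\lambda u_b(s)w(s)\le\frac{2\lambda}{d-3}\cdot\frac{\varphi(s)}{\varphi(b)}\le4\ell\,e^{28\ell\gamma}\le8\ell.$$
As $\beta\le1/2$, this gives $h\le16\ell$ on $[1/2,a_7]$. ∎

### B.4 Isotropic Annealing

*Proof of Theorem 2.*

**Step 1: The construction.** Let
$$F(a)=\frac14\log\frac{1+a^2}{1-a^2},\qquad M=\lceil e^{dF(a_5)}\rceil.$$
Draw $\kappa$ with $\mathcal G=O(k)\times O(k)$, so that each codeword lies in one of the two coordinate subspaces. Put $p=\Gamma\kappa$ and $q=p^\circ=\Gamma\kappa^\circ$.

The measure $\kappa$ is even and has no harmonic component of degree $1$ or $2$. The same is therefore true of $p$, which has mean zero and covariance $I/d$.

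**Step 2: The residual energy locates the amplitude.** Let $\tau(z)=|z_\parallel|^2-|z_\perp|^2$. This is a harmonic of degree $2$, it is $2$-Lipschitz on the unit ball, and $|\tau|=1$ at every codeword.

Under $K_s(x,\cdot)$ its mean is $\varphi_2(s)\tau(x)$, where $\varphi_2(s)=(ds^2-1)/(d-1)$ is within $1/(d-1)$ of $s^2$. A $1$-Lipschitz function on the unit sphere of $\mathbb R^m$ deviates from its mean by $u$ with probability at most $2e^{-cmu^2}$ [18, Theorem 5.1.4]. Hence, for every unit $x$, every $s$, and $U\sim K_s(x,\cdot)$,
$$\Pr\big(|\tau(U)-s^2\tau(x)|\ge\gamma/4\big)\le\eta:=2e^{-cd\gamma^2}.\tag{11}$$

Put $E=\{|\tau|\ge a_2^2\}$, and note that $a_{j+1}^2-a_j^2\ge\gamma$. Two applications of (11) give the first bound below, and one application gives the second:
$$(K_s\bar K\kappa)(E)\le2\eta\quad\text{for all }s,\qquad(K_s\kappa)(E^c)\le\eta\quad\text{for }s\ge a_3.\tag{12}$$
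Both also hold with $\kappa^\circ$ in place of $\kappa$.

**Step 3: Subcritical amplitudes hide the codebook.** Let $\omega$ be the uniform law on the sphere. Let $g\le1/\gamma$ be a subprobability density on $[1/2,a_3]$, and put $\Phi_v=\int g(s)K_s(v,\cdot)\,ds$. The density of $\Phi_v$ with respect to $\omega$ is
$$\frac{g(\langle v,z\rangle)}{w(\langle v,z\rangle)}\int_{-1}^1w\;\le\;B:=\frac2\gamma(1-a_3^2)^{-d/2}.$$
By (11), it has mass at most $\eta$ outside $D=\{|\tau|\ge1/4-\gamma\}$.

Under $\omega$, the variable $\tau$ has the law of $(\chi-\chi')/(\chi+\chi')$, where $\chi,\chi'$ are independent chi-square variables with $k$ degrees of freedom. Apply the Chernoff bound to $(1-x)\chi-(1+x)\chi'$ with parameter $x/(2(1-x^2))$. This gives
$$\omega(|\tau|\ge x)\le2(1-x^2)^{d/4},\qquad0\le x<1.$$
Expanding in $\gamma$, and using $(\log d)/d=o(\gamma)$, we get
$$\frac1d\log\big(B\,\omega(D)\big)\le-\frac12\log(1-a_3^2)+\frac14\log\big(1-(\tfrac14-\gamma)^2\big)+o(\gamma)=F(\tfrac12)+\frac{32}{15}\gamma+o(\gamma).$$
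On the other hand, $F'(1/2)=8/15$, so $F(a_5)=F(1/2)+\frac{40}{15}\gamma+o(\gamma)$. Thus $B\,\omega(D)/M\le e^{-\gamma d/2}$.

Apply Lemma B.2 to $g=\gamma^{-1}1_{[a_0,a_1]}$ and to $g=h1_{[a_0,a_3]}$, and put $\eta_0=(2\eta+e^{-\gamma d/4})^{1/2}$. By Markov's inequality, with probability $1-o(1)$ both discrepancies are at most $\eta_0$. The part of $h$ above $a_3$ is handled by (12). We obtain
$$\|\bar K(\kappa-\kappa^\circ)\|\le\eta_0,\qquad\|(p-q)1_{E^c}\|\le\eta_0+2\eta.\tag{13}$$

**Step 4: One resampler works for every spherical average.** Take the resampler of Lemma B.1(b) with $\nu=p$, and let $r\in[0,1]$. By (6) and (12),
$$\|(K_rp-\varphi(r)p)1_E\|\le2d(2\eta+\beta).$$
Next, $(K_rp)^\circ=K_rq$, and (6) gives
$$K_r(p-q)=\varphi(r)(p-q)+\frac1{1-\beta}H_r(\bar K-\beta I)(\kappa-\kappa^\circ).$$
By (13), the restriction of this measure to $E^c$ has norm at most $\eta_0+2\eta+2d(\eta_0+2\beta)$.

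Both $d\gamma^2$ and $\ell$ are of order $d^{1/3}$. Hence (1), with $\xi=\varphi(r)$, yields
$$\mathrm{TV}(K_rp,\mathcal RK_rp)\le e^{-cd^{1/3}}.\tag{14}$$
Since $p$ is even, $K_{-r}p=K_rp$. So (14) holds for all $r\in[-1,1]$.

**Step 5: Every isotropic task reduces to these averages.** Write $Z=|Z|U$, taking $U$ to be an independent uniform unit vector when $Z=0$. Put $r=\langle X,U\rangle$ and $W=(Y,|Z|,r)$.

By isotropy, the law of $W$ given $X=x$ is the same for all unit vectors $x$. So $W$ is independent of $X$. Given $X=x$ and $W$, the law of $U$ is invariant under the orthogonal maps that fix $x$, and therefore equals $K_r(x,\cdot)$. It follows that $\mathrm{Law}(U\mid W)=K_rp$.

Resample $U$ to $U'$ as in Step 4, and set $Z'=|Z|U'$. This defines a resampler for $Z$. By (14), the laws of $(W,U)$ and $(W,U')$ are within $e^{-cd^{1/3}}$ in total variation. So are the laws of $(Y,Z)$ and $(Y,Z')$. Lemma B.1(a) now bounds the leak.

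**Step 6: Separation.** Draw twenty independent codebooks. For a codeword $v$, let $\Pi_v$ be the projection onto the coordinate subspace containing it. Define its score at $z$ as $\langle v,z\rangle^2/|\Pi_vz|^2$, with $0/0=0$. Let $\Omega_i$ be the set on which the best score in codebook $i$ strictly exceeds all scores in the other codebooks.

A sample from $p_i$ is $X\sim K_A(V,\cdot)$, where $A\sim h$ and $V$ is a codeword. By Lemma B.3,
$$\Pr(A<a_7)\le16\ell\cdot7\gamma=0.028.$$
By (11), $|\Pi_VX|^2\le(1+A^2+\gamma)/2$ except with probability $\eta$. If this holds and $A\ge a_7$, the score of $V$ is at least
$$\frac{2a_7^2}{1+\gamma+a_7^2}>\frac{2a_6^2}{1+a_6^2},$$
because $a_7^2>(1+\gamma)a_6^2$.

By (3) in dimension $k$, a codeword from another codebook reaches the right side with probability at most
$$\Big(\frac{1-a_6^2}{1+a_6^2}\Big)^{(k-1)/2}\le2e^{-dF(a_6)}.$$
The union bound over the other codebooks is $38Md\,e^{-dF(a_6)}\le76d\,e^{-\gamma d/2}=o(1)$.

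By Markov's inequality, with probability $1-o(1)$ all twenty laws satisfy both $p_i(\Omega_i)\ge0.95$ and (13). Fix such a draw and decrease $c$. ∎

### B.5 Sufficient Accuracy

*Proof of Proposition 2.*

**Step 1: A reconstruction bound.** Split the coordinates into ordered blocks, and give block $j$ a positive reference density $g_j$. Level $j$ keeps the first $j$ blocks and draws the others independently from their references. The Bayes odds of level $j$ against level $j-1$ are
$$r_j=p(x_j\mid x_{<j})/g_j(x_j).$$

Suppose that each learned classifier has excess cross-entropy at most $\varepsilon$. Level $j-1$ has prior weight $1/2$, so by Pinsker's inequality the learned class probability has mean absolute error at most $\sqrt\varepsilon$ under that level. Let $\hat r_j$ be the learned odds, truncated at $\Lambda$. The map $u\mapsto\min\{\Lambda,u/(1-u)\}$ is $(1+\Lambda)^2$-Lipschitz, so
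$$\mathbb E_{\text{level }j-1}\big|\hat r_j-\min\{r_j,\Lambda\}\big|\le(1+\Lambda)^2\sqrt\varepsilon.$$

Average $\hat r_j$ over the later blocks under their references, and multiply by $g_j(x_j)$. Call the result $\tilde p_j(x_j\mid x_{<j})$. Then
$$\mathbb E_{x_{<j}\sim p}\big\|p(\cdot\mid x_{<j})-\tilde p_j(\cdot\mid x_{<j})\big\|_1\le\Pr_p(r_j>\Lambda)+(1+\Lambda)^2\sqrt\varepsilon.$$
Define $\hat p$ autoregressively by normalizing each $\tilde p_j$, using $g_j$ if its integral is zero. Normalizing at most doubles the $L^1$ distance to a probability density. Coupling the blocks one at a time gives
$$\mathrm{TV}(p,\hat p)\le\sum_j\Big[\Pr_p(r_j>\Lambda)+(1+\Lambda)^2\sqrt\varepsilon\Big].\tag{15}$$

**Step 2: One block.** Take $g_1=\mathcal N(0,I)$ and $\Lambda=e^{11d}$. Every $p\in\mathcal P_d$ has density at most $\pi^{-d/2}$, so $r_1\le2^{d/2}e^{|x|^2/2}\le\Lambda$ whenever $|x|^2\le20d$. By Markov's inequality, this condition fails with probability at most $1/20$. With $\varepsilon=e^{-54d}$, the bound (15) is at most $1/20+4e^{-5d}<0.1$.

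**Step 3: One coordinate per block.** Take $g_j=\mathcal N(0,\sigma^2)$ with $\sigma^2=20d$, and $\Lambda=3\sigma$. Each conditional law of $X_j$ given $X_{<j}$ is a convolution with $\mathcal N(0,1/2)$, so its density is at most $\pi^{-1/2}$. Hence $r_j\le\sqrt{2e}\,\sigma\le\Lambda$ whenever $|x_j|\le\sigma$. With $\varepsilon=(80d)^{-4}$, the bound (15) is at most
$$\frac d{\sigma^2}+16\,d\,\sigma^2\sqrt\varepsilon=\frac1{20}+\frac1{20}=0.1.\qquad∎$$
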